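# On the power of memory in evaluating permanents and other low-degree polynomials

Claude

*Autonomous unpublished manuscript*

For an $m\times n$ matrix $A=(a_{ij})$ over a semiring, with $m\le n$, the *permanent* is
$$\operatorname{per}A=\sum_\sigma a_{1\sigma(1)}a_{2\sigma(2)}\cdots a_{m\sigma(m)},$$
where $\sigma$ ranges over the injections from the rows to the columns. Björklund, Husfeldt, Kaski, and Koivisto [5] bounded the time and space needed to evaluate it, with and without commutativity and subtraction. Some of their algorithms fill large tables. The others use little space and essentially evaluate an explicit formula, as Ryser's algorithm [20] does. Can an algorithm do better than every formula by reusing a moderate number of stored values?

We show that for straight-line programs with free constants it cannot, up to a subexponential factor. For the $n\times n$ permanent with commuting entries, space $2^{o(n/\log n)}$ saves at most a factor $2^{o(n)}$ over a formula. In commutative rings it saves at most such a factor over an algorithm that stores four ring elements. The result holds for arbitrary polynomials of low degree, and it allows cancellation. Without subtraction, we show that the general bound is tight up to the constant in the exponent.

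To state the results, fix a commutative semiring $K$ of constants. A *program* is a sequence of instructions, each the sum or product of two operands. An operand is a variable, a constant, or the result of an earlier instruction. The program computes its last result, viewed as a polynomial over $K$ in commuting or noncommuting variables; we call these the two *settings*. Thus $K=\mathbb N$ gives algorithms for semirings and $K=\mathbb Z$ gives algorithms for rings.

As in [5], *time* is the number of instructions. *Space* is the largest number of results that, at some moment, have been computed and will be used later. A *formula* uses each result at most once. The input and the description of the program do not count as space, and the constants in our simulations may be very large. Logarithms are binary.

**Theorem 1.** *Let a polynomial of degree at most $d$ in $N$ variables be computed over $K$ in time $T\ge2$ and space $S\ge1$. For every integer $q$ with $1\le q\le d$, it can be computed over $K$, in the same setting, in time*
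$$T\cdot(2dS\log T)^{O(q)}\,(2N)^{O(d/q)}$$

*(i) in space $O(q)$;*

*(ii) by a formula, if the variables commute; and*

*(iii) in space $4$, if the variables commute and $K$ is a ring.*

The implied constants are absolute, and intermediate results may have any degree. When the balancing value of $q$ lies between $1$ and $d$, the factor multiplying $T$ becomes
$$2^{O\left(\sqrt{d\,\log(2N)\,\log(2dS\log T)}\right)}.\tag{1}$$

**Corollary 2.** *Suppose that the $m\times n$ permanent is computed over $K$ in time $T$ and space $S$, where $\log n\cdot\log(mS)=o(m)$. Then it can be computed in the same setting in time $2^{o(m)}T$ and space $O(\log n\log\log n)$. If the entries commute, a formula achieves this time, and if in addition $K$ is a ring, so does a program with space $4$.*

The next theorem shows that (1) is the right loss in Theorem 1(ii), and that Theorem 1(iii) needs subtraction.

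**Theorem 3.** *Let $K=\mathbb N$.*

*(i) Let $\alpha,\beta,t$ be positive integers such that $d=1024\alpha\beta t^2\le2^{\min(\alpha,\beta)}$. Some polynomial of degree $d$ in at most $4^\beta$ commuting variables can be computed in time $T=2d\cdot16^{\alpha\beta t}$ and space $4^\alpha$, while every formula for it has at least $T\cdot2^{\sqrt{d\alpha\beta}/32}/(2d)$ nodes.*

*(ii) In either setting, the least space in which the $n\times n$ permanent can be computed in time $2^{O(n)}$ is $\Theta(\log^*n)$.*

Earlier work on trading time for space in permutation problems constructs particular algorithms, or bounds particular families of them; see Koivisto and Parviainen [17] and the recent advances [2, 7, 11]. In commutative rings, Curticapean [6] has beaten Ryser's bound by an exponential factor, and the base has since been lowered to $1.9845$ [25]. These algorithms are dynamic programs. By Corollary 2, a given base is attainable in space $2^{o(n/\log n)}$ exactly when it is attainable by formulas.

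The general simulations known to us raise $T$ to a power, which is fatal when the base of an exponential is at stake. Hyafil [10] and Valiant, Skyum, Berkowitz, and Rackoff [24] give formulas of size $(dT)^{O(\log d)}$. The reductions to depth four [1, 16, 23] give size $(dT)^{O(q)}(2N)^{O(d/q)}$. The closest results, on circuits of small width or treewidth [12, 18], also allow at least a polynomial loss in $T$. Monotone circuits of constant width are studied in [3].

We borrow identity (2) below from [24], the division into $O(q)$ pieces from [1, 16, 23], and the splitting of time at midpoints from Savitch [21]. The new step is to see that the $O(q)$ resulting sums over instructions all follow one hierarchy of time intervals, so that the factor $T$ is paid only once.

We begin the proof of Theorem 1 with no assumption about commutativity or subtraction. Put $\lambda=\lfloor d/q\rfloor+1\ge2$. Identify each operand $u$ with its polynomial, and write $[u]_k$ for its homogeneous part of degree $k$. Write $u'$ and $u''$ for the left and right operands of an instruction $u$.

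A *path* from $u$ to an instruction $w$ is a possibly empty sequence of steps, each from an instruction to its left or right operand. Left and right steps count as different even if the operands coincide. The *context* of a path is formed by starting with a placeholder $y$ at $w$ and returning along the path. At each product we multiply, on the appropriate side, by the operand that the path did not take.

Let $[u:w]$ be the sum of the contexts of all paths from $u$ to $w$, and let $[u:w]_j$ be its part of degree $j$, not counting $y$. Every monomial contains $y$ exactly once, so substitution for $y$ is additive.

For $k\ge\lambda$, put $\kappa=\lambda\lfloor k/\lambda\rfloor$. For a product instruction $w$ define
$$\langle w\rangle_k=\sum_{\substack{k'+k''=k\\ k',\,k''<\kappa}}[w']_{k'}\,[w'']_{k''},$$
and for a sum instruction put $\langle w\rangle_k=0$. Then
$$[u]_k=\sum_{j=0}^{k-\kappa}\ \sum_w\ [u:w]_j\bigl(\langle w\rangle_{k-j}\bigr).\tag{2}$$

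We check (2) by induction on $u$. For a variable or a constant, both sides vanish because $k\ge2$. For a sum, add the identities for the two operands. For a product, expand $[u]_k$ into the terms $[u']_{k'}[u'']_{k''}$. Since $k<2\kappa$, at most one of $k',k''$ reaches $\kappa$. The terms in which neither does form $\langle u\rangle_k$, the contribution of the empty path. In every other term, apply the induction hypothesis to the factor of degree at least $\kappa$, which has the same value of $\kappa$. This gives the contributions of the nonempty paths.

The space bound enters next. Number the instructions $0,\ldots,T-1$ in binary, using $L=\lceil\log T\rceil$ bits. Write $v\sim_\ell w$ if the first $\ell$ bits of $v$ and $w$ agree, and call the classes of this relation the *intervals of level $\ell$*. For any number $\mu$, at most $S$ instructions before $\mu$ are operands of instructions numbered $\mu$ or later. List them as $z(\mu,1),z(\mu,2),\ldots$.

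Let $u$ be an operand of $v$, and consider a path from $u$ to $w$, so that $w<v$. Let $\ell$ be the length of the longest common prefix of $v$ and $w$. Let $\mu$ be this prefix followed by $10\cdots0$, so that $w<\mu\le v$. The first instruction on the path that is numbered below $\mu$ is some $z(\mu,s)$, and we split the path there. The number $\mu$ is determined by $(v,\ell)$, and it is also determined by $(w,\ell)$. We may therefore make two definitions:

- $U^{\ell,s}_{v,u}$ is the sum of the contexts of the paths from $u$ to $z(\mu,s)$ on which only the last instruction is below $\mu$. It is zero unless bit $\ell+1$ of $v$ is $1$.
- $D^{\ell,s}_w$ is $[z(\mu,s):w]$. It is zero unless bit $\ell+1$ of $w$ is $0$.

Both are zero if $z(\mu,s)$ does not exist. Each path splits in exactly one way, so (2) gives
$$[u]_k=\sum_{\ell=0}^{L-1}\ \sum_{s=1}^{S}\ \sum_{i+j\le k-\kappa}\ \sum_{w\sim_\ell v}\bigl(U^{\ell,s}_{v,u}\bigr)_i\Bigl(\bigl(D^{\ell,s}_w\bigr)_j\bigl(\langle w\rangle_{k-i-j}\bigr)\Bigr),\tag{3}$$
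where the subscripts $i,j$ select degrees as before. In (3), the instructions $v$ and $w$ interact only through the condition $w\sim_\ell v$.

We now expand the output $f$. Its homogeneous parts of degree less than $\lambda$ are written out as sums of monomials. To each other part we apply (2). We then repeatedly replace an expression $\langle w\rangle_k$ by its definition and apply (3) to each of its factors of degree at least $\lambda$.

Two kinds of summation index arise: instructions, and *parameters*, namely the degrees and the indices $\ell,s$. The range of a parameter depends only on earlier parameters. By additivity, all sums over parameters can be moved outermost.

Each choice of parameters leaves a *term* of the following form. There is a rooted tree with one vertex $a$ for each instruction index $w_a$. Each edge $e$ has a level $\ell_e$ and a placeholder $y_e$. For each vertex $a$ and each $L$-bit number $w$, there is a *local polynomial*
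$$P_{a,w}=D(X'X'').$$
Here $D$ is the selected homogeneous part of $D^{\ell,s}_w$, or of $[f:w]$ if $a$ is the root. The factor $X'$ is either some $[w']_{k'}$ with $k'<\lambda$, or a selected part of some $U_{w,w'}$ applied to the placeholder of an edge to a child. The same holds for $X''$, with $w''$ in place of $w'$. We put $P_{a,w}=0$ if $w$ is not a product instruction.

Call an assignment $(w_a)$ *admissible* if $w_a\sim_{\ell_e}w_b$ for every edge $e=ab$. The term is the sum, over all admissible assignments, of the composition of the polynomials $P_{a,w_a}$ along the tree.

The trees are small. Give a vertex that arises from $\langle w\rangle_k$ the rank $\lfloor k/\lambda\rfloor\ge1$. It has at most two children, their ranks are smaller than its own, and their ranks sum to at most its own. By induction, a vertex of rank $\rho$ has at most $2\rho-1$ vertices in its subtree. Since $d/\lambda<q$, every tree has fewer than $2q$ vertices. Each vertex accounts for at most $LS\lambda^2d$ choices of parameters, so the number of terms is at most
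$$d\,(LS\lambda^2d)^{2q}=(2dS\log T)^{O(q)}.\tag{4}$$

The local polynomials are cheap. Each of $D,X',X''$ has degree less than $\lambda$ in the variables. Thus $P_{a,w}$ is a linear combination of words of length less than $3\lambda$ in the variables and at most two placeholders. Given the values of the placeholders, we can add it to a running sum in constant space with at most
$$M=3\lambda(N+2)^{3\lambda}=(2N)^{O(d/q)}$$
operations.

It remains to evaluate one term without listing its assignments. Let $\Gamma$ be a connected part of its tree, and let $J$ be an interval whose level is at most that of every edge inside $\Gamma$. Let $E(\Gamma,J)$ be the sum of the compositions over $\Gamma$, taken over the assignments of numbers in $J$ that satisfy the conditions on the edges inside $\Gamma$. It is linear in the placeholder of each edge leading down out of $\Gamma$.

If $\Gamma$ is a single vertex $a$, then $E(\Gamma,J)=\sum_{w\in J}P_{a,w}$. Otherwise choose an edge $e$ of $\Gamma$ of *least* level. Its removal leaves an upper part $\Gamma^+$ and a lower part $\Gamma^-$. Since $\Gamma$ is connected and $\ell_e$ is least, every assignment being summed lies within a single interval $J'$ of level $\ell_e$. Within such an interval the condition on $e$ holds automatically. Hence
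$$E(\Gamma,J)=\sum_{\substack{J'\subseteq J\\ \text{of level }\ell_e}}E(\Gamma^+,J')\Big|_{\,y_e=E(\Gamma^-,J')}.\tag{5}$$

For each $J'$ in turn, we compute $E(\Gamma^-,J')$, store it as $y_e$, and then compute $E(\Gamma^+,J')$. The intervals $J'$ partition $J$, so by induction this takes at most $(2|\Gamma|-1)|J|M$ operations. The recursion has depth at most $|\Gamma|$, and each call stores a running sum and at most one placeholder. One term therefore takes time $O(qTM)$ and space $O(q)$. Together with (4), this proves Theorem 1(i).

If the variables commute, the placeholders factor out of the local polynomials. The substitution in (5) then becomes the product $E(\Gamma^+,J')E(\Gamma^-,J')$, with all placeholders set to $1$. No result is used twice, and Theorem 1(ii) follows. If we multiply each monomial out in a balanced way, every root-to-leaf branch of the formula contains at most $h=2q+\lceil\log3\lambda\rceil$ products.

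In commutative rings, we finish with the construction of Ben-Or and Cleve [4]. Keep three registers, and allow updates $R_i\leftarrow R_i\pm R_jz$, where $i\ne j$ and $z$ is a variable or a constant. For a formula $F$, we build recursively a sequence of updates whose only net effect is to add $\pm R_jF$ to $R_i$. For a sum, concatenate the two sequences. For $F=GH$, let $k$ be the third index and perform
$$R_i\leftarrow R_i\mp R_kH,\quad R_k\leftarrow R_k+R_jG,\quad R_i\leftarrow R_i\pm R_kH,\quad R_k\leftarrow R_k-R_jG.$$
Each leaf is used at most $2^h$ times, a factor absorbed by the stated time bound. An update takes at most three operations and one temporary element. Starting from $R_i=R_k=0$ and $R_j=1$ proves Theorem 1(iii).

For Corollary 2, we may assume $T\le mn^m$, since otherwise the defining formula of the permanent suffices. Here $d=m$ and $N\le n^2$, and the hypothesis gives $\log\log T=O(\log m)$. Take $q=\lceil\gamma\log n\rceil$, where $\gamma\le\log\log n$ tends to infinity slowly enough that $q\log(mS)=o(m)$. Both factors multiplying $T$ in Theorem 1 are then $2^{o(m)}$.

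We turn to the lower bounds over $\mathbb N$, using parse trees as Jerrum and Snir [13] do. A *parse tree* is obtained by unfolding a program from its output, keeping one operand of every sum and both operands of every product. We consider only parse trees whose leaves have nonzero product. Nothing cancels, so these products give exactly the monomials of the output. Replacing the subtree at an instruction by another parse tree of that instruction gives a parse tree again.

For Theorem 3(i), we compose two polynomials built from Reed–Solomon codes. Such polynomials appear in [15], and composition as a source of hardness for formulas goes back to [14]. Put
$$a=2^\alpha,\quad b=2^\beta,\quad p=32\beta t,\quad r=32\alpha t,\quad k=r/8,$$
so that $d=pr$. Let $\mathcal C\subseteq\mathbb F_a^p$ and $\mathcal D\subseteq\mathbb F_b^r$ be Reed–Solomon codes of dimensions $p/8$ and $k$. Both have $16^{\alpha\beta t}$ words and relative distance greater than $7/8$. Distribute the $b^{k/2}$ cosets in $\mathcal D$ of the Reed–Solomon subcode of dimension $k/2$ evenly among $a$ classes $\mathcal D_s$, $s\in\mathbb F_a$. Define
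$$g_{i,s}=\sum_{w\in\mathcal D_s}\ \prod_{j=1}^r x_{i,j,w_j},\qquad f=\sum_{c\in\mathcal C}\ \prod_{i=1}^p g_{i,c_i}.$$

There are $db\le4^\beta$ variables. Storing all the $g_{i,s}$ and then summing over $\mathcal C$ takes time at most $T$ and space at most $pa+2\le4^\alpha$. The polynomial $f$ has $|\mathcal C|(|\mathcal D|/a)^p$ monomials. We regard each as a word on the $d$ positions $(i,j)$, arranged in $p$ blocks.

Consider a formula for $f$, which we decompose in the manner of [9, 22]. By the replacement property, each node that occurs in a parse tree always covers the same set of positions. In a parse tree, descend from the root, always to a child of largest degree. Let $u$ be the first node of degree at most $2d/3$, and let $v$ be the first of degree at most $k/2$. Their degrees exceed $d/3$ and $k/4$, respectively.

In a formula, $v$ determines $u$. A parse tree through $v$ consists of three independently chosen parts: outside $u$, between $u$ and $v$, and below $v$. The monomials of these parse trees thus form a product set $\Pi_v$ with respect to a partition of the positions into three parts. Each part has at most $2d/3$ positions, and the part below $v$ has between $k/4$ and $k/2$.

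Suppose that two distinct words of $\Pi_v$ differ only within one part. In each block where they differ, they differ in more than $7r/8$ positions. So this part is not the one below $v$, and the words differ in at most $16p/21<7p/8$ blocks. They therefore come from the same $c\in\mathcal C$. Changing one part at a time, we see that all words of $\Pi_v$ share $c$ and agree on the positions below $v$.

Fixing $j\le k/2$ positions retains exactly a fraction $b^{-j}$ of each coset of the subcode, and hence of each class $\mathcal D_s$. It follows that $|\Pi_v|\le(|\mathcal D|/a)^p\,b^{-k/4}$. The sets $\Pi_v$ cover the monomials of $f$, so the formula has at least $|\mathcal C|\,b^{k/4}=32^{\alpha\beta t}$ nodes. This proves Theorem 3(i).

For the upper bound in Theorem 3(ii), we let the branching in the recursion of Gurevich and Shelah [8] grow rapidly. Put $B_0=1$, $B_1=64$, and $B_{i+1}=2^{\sqrt{B_i}}$ for $i\ge1$. At depth $i$ we have a square submatrix with at most $\lceil n/B_i\rceil$ consecutive rows. We split the rows into at most $B_{i+1}/B_i$ consecutive nonempty groups, each of size at most $\lceil n/B_{i+1}\rceil$. We then sum, over the corresponding partitions of the columns, the ordered product of the smaller permanents.

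The recursion ends when $B_i\ge n$, at depth $O(\log^*n)$, and it stores two elements per level. There are at most $2^{6n}$ partitions at depth $0$ and at most $2^{2n/\sqrt{B_i}}$ at depth $i\ge1$. Each partition causes at most $n$ recursive calls. Since $\sum_iB_i^{-1/2}$ converges, the time is $2^{O(n)}$.

For the lower bound we may let the variables commute and assume $S\le n$. Fix a constant $C$ with $2^{n+S}T\le2^{Cn}$. Call an instruction *active* if it has a variable below it in some parse tree. By replacement, all parse trees of an active instruction use the same set $I$ of rows and the same set $J$ of columns. We call $(I,J)$ its *support*. Along a path of active instructions the supports are nested, so at most $n$ distinct ones occur.

We first reduce the space by deleting paths. Define the *width* of a set $H$ of active instructions as the maximum, over $t$, of the number of members numbered at most $t$ that are operands of members numbered above $t$. Suppose that $H$ has width at most $k$, where $k\ge1$. Renumber its members $1,\ldots,|H|$ in order, and put $t_0=|H|+1$. While $t_i>1$, proceed as follows:

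- If some path within $H$ leads from a member at least $t_i$ to a member below $t_i$, let $P_i$ be such a path with the least endpoint, and let $t_{i+1}$ be that endpoint.
- Otherwise let $P_i$ be empty, and put $t_{i+1}=t_i-1$.

Once $t_i=1$, take all later $t_j$ to be $1$ and all remaining paths to be empty.

Call the sets $[t_{i+2},t_i)$ *windows*. Each member lies in at most two windows. Everything reachable within $H$ from a member of $[t_{i+1},t_i)$ lies in the window $[t_{i+2},t_i)$. For $t\in[t_{i+1},t_i)$, either no member is counted in the width at $t$, or one of those counted lies on $P_i$. Deleting $P_i$ and $P_{i+1}$ from the window $[t_{i+2},t_i)$ therefore leaves a set of width at most $k-1$.

Start with all active instructions, and repeat this construction on the reduced windows for $S$ rounds. The total size of the sets at most doubles in each round, so fewer than $2^ST$ nonempty paths are used. The final sets have width zero.

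We next choose a permutation that none of these paths divides finely. For a path $P$ and a permutation $\sigma$, consider the supports $(I,J)$ on $P$ with $\sigma(I)=J$. Their nested row sets divide the rows into classes, say of sizes $n_1,n_2,\ldots$. Put
$$\nu(P,\sigma)=\frac{n!}{\prod_in_i!}.$$
A uniformly random $\sigma$ respects a given subchain of the supports with probability equal to the reciprocal of that subchain's multinomial coefficient. There are at most $2^n$ subchains, so the expectation of $\nu(P,\sigma)$ is at most $2^n$. Summing over the paths, we find a single $\sigma$ with $\nu(P,\sigma)\le2^{Cn}$ for all of them.

Fix a parse tree for this $\sigma$, and discard its subtrees that contain no variables. Its leaves now correspond to the rows. A *piece* is a connected set of internal vertices, and its *weight* is the number of leaves whose parents it contains.

Take a piece of weight $W$ and one of our paths $P$. Let $w_i$ of the piece's leaves lie in the $i$th class, and put $w=\max_iw_i$. Then
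$$\Bigl(\frac{W}{ew}\Bigr)^W\le\frac{W!}{\prod_iw_i!}\le\nu(P,\sigma)\le2^{Cn}.$$
Every vertex of the parse tree whose instruction lies on $P$ has a support respected by $\sigma$. It therefore has all or none of these $w$ leaves below it. If no such vertex has all of them, the branches from the root to these leaves avoid $P$. Otherwise take the lowest one that has all of them. One of its children has at least $w/2$ of the leaves below it, and the branches from that child to those leaves avoid $P$. Provided $w>2$, this child is an internal vertex.

In either case, intersect the union of these branches with the piece. The result is a piece that avoids $P$ and has weight at least
$$w/2\ \ge\ (W/6)\,2^{-Cn/W}.\tag{6}$$

Put $x_0=1$ and $x_{j+1}=6x_j2^{Cx_j}$, and suppose that $x_{2S}<n/2$. Begin with the piece formed by all internal vertices, which has weight $n$. In each round the current piece lies in one window, because it is reachable from its top vertex. Apply (6) to the two paths of that window. After $j$ applications the weight is at least $n/x_j>2$, and the same estimate ensures $w>2$ at each step.

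After $S$ rounds we have a piece of weight greater than $2$ inside a set of width zero. This is impossible, since such a piece is a single instruction. Hence $x_{2S}\ge n/2$. As $6x2^{Cx}\le2^{2^x}$ for all large $x$, this gives $S=\Omega(\log^*n)$ and completes the proof of Theorem 3.

We close with the limits of these results. Commutativity is essential in Theorem 1(ii). The recurrence $f_0=1$, $f_{i+1}=xf_ix+yf_iy$ computes the sum of all palindromes of even length $d$ in linear time and constant space, whereas Nisan [19] showed that its noncommutative formulas over a field have size $2^{\Omega(d)}$.

For general polynomials over $\mathbb N$, the logarithm in the space threshold is also essential. Fix a large $t$ in Theorem 3(i), and take $\alpha=\lfloor2^\beta/(1024\beta t^2)\rfloor$. For any fixed $\varepsilon>0$, this gives polynomials in $O(d^2)$ variables for which space $2^{\varepsilon d/\log d}$ saves a factor $2^{\Omega(d)}$ over every formula.

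We have not shown that (1) is tight over rings, or that Theorem 1(iii) needs commutativity. Nor have we determined the best time for the permanent in rings: Corollary 2 says only that, in commutative rings, its base is the same for all space bounds from $4$ to $2^{o(n/\log n)}$.
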